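# Procrastinating with Audits: The Cost of Meeting Many Configuration Guarantees at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A procedure that configures an algorithm from a large pool offers a guarantee with three parameters: its answer is within a factor $1+\epsilon$ of the pool's top $\gamma$-quantile once a $\delta$ fraction of runs are capped. One such target can be met in about $T=\epsilon^{-2}\delta^{-1}\gamma^{-1}$ times the benchmark runtime. "Structured Procrastination with Confidence" pursues all targets in parallel, but it keeps different answers for different values of $\gamma$. This paper asks what it costs to return *one* configuration that meets many targets. We determine the worst-case cost for every family of targets, up to a universal constant; it is given by the area of a union of rectangles. In particular, meeting all targets that individually cost at most $T$ costs $\Theta(T^2)$. If the procedure may return a list of $L$ configurations, for fixed $L$, the cost is $\Theta(T^{1+1/L})$. Hence any procedure that covers these targets in time $T\operatorname{polylog}T$ must keep $\Omega(\log T/\log\log T)$ answers.

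## 1 Introduction

An algorithm configuration procedure tunes the parameters of a solver so that it runs quickly on a given distribution of inputs. Heuristic methods such as ParamILS and SMAC (Hutter et al., 2009; 2011) are widely used for this purpose. A theoretical line of work, beginning with Structured Procrastination (Kleinberg et al., 2017), has produced procedures with guarantees on both their answers and their running times.

When the pool of configurations is too large to enumerate, a guarantee is described by a *target* $(\epsilon,\delta,\gamma)$. The parameter $\epsilon$ controls accuracy, $\delta$ controls how much of the runtime tail is inspected, and $\gamma$ controls the breadth of the search. Users rarely know how to trade these off. Structured Procrastination with Confidence (SPC), due to Kleinberg, Leyton-Brown, Lucier and Graham (2019), spares them from choosing in advance. After a running time of $\widetilde O(T)$, in units of the benchmark runtime, it has dealt with every target satisfying $\epsilon^{-2}\delta^{-1}\gamma^{-1}\le T$.

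The choice is only postponed, however. SPC runs a separate search for each dyadic value of $\gamma$, and its guarantee (their Theorem C.1) is that the search for $\gamma$ holds a good answer for $\gamma$. A user who wants to deploy one configuration must still pick among these answers. It is natural to expect that a short final comparison could merge them.

The following pool suggests otherwise. Half of the configurations always take two seconds. A $1/T$ fraction always take one second. The rest take one second, except on a $2/T$ fraction of instances where they hang. The first kind meets the target $(\frac18,\frac1T,\frac18)$ and the third kind meets $(\frac18,\frac18,\frac1T)$. Each of these targets costs $O(T)$. Only the rare second kind meets both, and finding one appears to require testing about $T$ configurations on about $T$ instances each. So which families of targets can be met together, and at what cost?

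### 1.1 SPC and ImpatientCapsAndRuns

LeapsAndBounds, CapsAndRuns and ImpatientCapsAndRuns (Weisz et al., 2018; 2019; 2020) each take a single target as input. The last is designed for infinite pools and is optimal up to logarithmic factors under mild assumptions. The last two have instance-dependent bounds and compete with a benchmark that is itself capped; we use the uncapped benchmark of SPC.

For a family of targets, the best approach we know from earlier work is to sample $\widetilde O(1/\gamma_{\min})$ configurations and run SPC on them. Its worst-case bound is $\widetilde O(\gamma_{\min}^{-1}\max \epsilon^{-2}\delta^{-1})$. The lower bounds we know concern one target at a time. The upper bound can be as large as the square of the lower bound, and we will see that neither is correct in general.

### 1.2 Our Contributions

We associate an explicit number $C(W)$ with each family $W$ of targets (Definition 2.2). Our main result is that the worst-case median time needed to meet all of $W$ with one configuration, with probability $1-\zeta$, is
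$$\Theta\big(C(W)\ln(1/\zeta)\big)$$
times the benchmark runtime (Theorems 3.5 and 4.1). The constants do not depend on $W$ or $\zeta$.

The formula shows that the three parameters interact in different ways. Among targets of individual cost at most $T$, leaving the trade-off between $\epsilon$ and $\delta$ open is free. Leaving the trade-off between $\epsilon$ and $\gamma$ open costs a logarithmic factor. Leaving the trade-off between $\delta$ and $\gamma$ open squares the cost.

The upper bound comes from a new procedure, *Procrastination with Audits* (PA). It screens many configurations cheaply and audits a few carefully. Each screen has a random, memoryless length, which lets us charge the work spent on a promising configuration to its probability of winning. The lower bound shows that evidence gathered at one accuracy scale can be reused at only a bounded number of others.

Finally, we show that a list of $L$ answers reduces the exponent from $2$ to exactly $1+1/L$ (Theorem 5.1). The logarithmically many answers kept by SPC are therefore necessary, up to a $\log\log$ factor.

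### 1.3 Other Related Work

For bandits with infinitely many arms and bounded rewards, Aziz et al. (2018) and Gong and Sellke (2023) study a single target $(\epsilon,\gamma)$. Jamieson et al. (2016) and Zhao et al. (2023) adapt to both parameters with logarithmic overhead. These models have no analogue of $\delta$, which is the source of our polynomial separation. In utilitarian configuration, COUP (Graham and Leyton-Brown, 2025) follows one sequence of targets $(\epsilon,\gamma)$ specified by the user.

Several ingredients of PA are borrowed. Doubling timeouts and scheduling by the smallest index come from Kleinberg et al. (2017; 2019). Caps proportional to $1/\delta$ come from LeapsAndBounds. Brackets of different breadths appear in Hyperband (Li et al., 2018) and in SPC. Gong and Sellke avoid paying twice for confidence by sampling many arms lightly and a few heavily. Lemma 3.1 is the truncation estimate from Kolmogorov's proof of the strong law of large numbers.

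## 2 Model

A problem consists of a pool $N$ of configurations with a sampling distribution, a distribution $\Gamma$ over instances, and runtimes $R(i,j)\in[\kappa_0,\infty]$, where $\kappa_0>0$ is known. Write
$$R(i)=\mathrm E_{j\sim\Gamma}R(i,j),\qquad R_\theta(i)=\mathrm E_{j\sim\Gamma}\min\{R(i,j),\theta\}.$$
The benchmark is $\mathrm{OPT}^\gamma=\inf\{r:\Pr_{i\sim N}[R(i)\le r]\ge\gamma\}$. It is nondecreasing in $\gamma$, and $\Pr_i[R(i)\le \mathrm{OPT}^\gamma]\ge\gamma$.

A procedure may draw configurations and instances, and it learns about them only through runs. Running $i$ on $j$ with timeout $\theta$ costs $\min\{R(i,j),\theta\}$. The run reveals this value and whether it finished. Runs cannot be resumed. The procedure's *time* is the total cost of its runs, and its answer must be a configuration it has drawn.

**Definition 2.1.** A *target* is a triple $w=(\epsilon,\delta,\gamma)\in(0,\frac18]^3$. A configuration $i$ *meets* $w$ if, for some $\theta$,
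$$R_\theta(i)\le(1+\epsilon)\mathrm{OPT}^\gamma\quad\text{and}\quad \Pr_{j}[R(i,j)>\theta]\le\delta .$$
A *family* $W$ is a nonempty set of targets whose coordinates are bounded away from zero. A configuration meets $W$ if it meets every $w\in W$. We write $\mathrm{OPT}_W=\inf_{w\in W}\mathrm{OPT}^\gamma$.

**Definition 2.2.** The *cost* of a family is
$$C(W)=\sup_{(\epsilon,\delta,\gamma)\in W}\ \operatorname{area}\Bigg(\bigcup_{(\epsilon',\delta',\gamma')\in W}\Big[0,\frac1{\gamma'}\Big]\times\Big[0,\frac1{\delta\max\{\epsilon,\epsilon'\}^2}\Big]\Bigg).$$

The width of a rectangle is the number of configurations that one target requires us to try. Its height is the number of runs needed to check each of them against another target. A single target has cost $\epsilon^{-2}\delta^{-1}\gamma^{-1}$.

**Example 2.3.** For $T\ge8^4$, let $W_T$ consist of all targets of cost at most $T$. Its nonempty slices have the following costs.

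| Family | Cost |
|---|---|
| $W_T$ with $\gamma$ fixed | $T$ |
| $W_T$ with $\delta$ fixed | $T\,(1+\ln(\delta T/512))$ |
| $W_T$ with $\epsilon$ fixed | $\epsilon^2T^2/64$ |
| all of $W_T$ | $T^2/8^4$ |

In the first row all rectangles have the same width. In the second, the largest union is the region under $\min\{T/8,T/x\}$ for $0\le x\le\delta T/64$. In the third, both $1/\delta$ and $1/\gamma'$ can be as large as $\epsilon^2T/8$. In the last, all rectangles lie in $[0,T/512]\times[0,T/8]$, and this rectangle occurs at $\epsilon=1/8$.

Some families vary all three parameters for free. Each target $(2^{k-n},2^{-k},2^{-k})$, for $3\le k\le n-3$, costs $4^n$. The rectangle for the pair $(k,k')$ has area $4^n2^{-|k-k'|}$, so the whole family costs at most $3\cdot4^n$. The approach of Section 1.1 gives only $\widetilde O(8^n)$.

Decreasing a coordinate makes a target harder to meet. Rounding all coordinates down, or all up, to powers of two changes $C(W)$ by a factor of at most 16. In the proofs of Theorems 3.5 and 4.1 we round down and up respectively, and so assume that **$W$ is finite and its coordinates are powers of two**.

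## 3 Procrastination with Audits

This section presents PA and proves its guarantee, Theorem 3.5. The inputs are a family $W$ and a failure probability $\zeta\le1/8$.

### 3.1 Description of the algorithm

Let $D$ and $G$ be the sets of values of $\delta$ and $\gamma$ that occur in $W$, and let $d_0=\min D$. Let $\epsilon_d$ be the smallest $\epsilon$ among targets with $\delta=d$. Let $\eta_g$ be the smallest $\epsilon$ among targets with $\gamma=g$, and let $\epsilon_{\min}$ be the smallest overall. Set $\lambda=\ln(2/\zeta)$ and
$$n_g=\frac{2\lambda}{g},\qquad u_{dg}=\frac{\epsilon_d+\eta_g}{16},\qquad m_{dg}=\frac{17}{d\,u_{dg}^2},\qquad V=\Big\lceil\max_{d\in D}\sum_{g\in G}n_gm_{dg}\Big\rceil .$$
For fixed $d$, the rectangles of width $1/g$ and height $1/(d\max\{\epsilon_d,\eta_g\}^2)$ all belong to one union in Definition 2.2. Their right halves have disjoint interiors, so their areas sum to at most $2C(W)$. Therefore
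$$V=O(\lambda\,C(W)).\tag{1}$$

**Testers.** For each $g\in G$, PA creates a Poisson number of *testers*, with mean $n_g$. These form *bracket $g$*. Each tester independently draws:

- a configuration $i\sim N$;
- a screen length $K\in\{0,1,\dots\}$, geometric with mean $V$, so that $\Pr[K=r]=\Pr[K>r]/V$;
- its own sequence of $K$ *screening* instances followed by $V$ *audit* instances;
- a multiplier $\rho$, uniform on $[1,1+\epsilon_{\min}/8]$, whose only purpose is to break ties.

**The test.** A *level* $b>0$ is a guess at the benchmark runtime. Define
$$Y_d(x,b)=\min\{x/b,\ 2/d\}.$$
A sequence of runtimes $x_1,\dots,x_r$, with $r\le K+V$, *passes at level $b$* if for every $d\in D$,
$$\sum_{\ell\le r'}Y_d(x_\ell,b)\le\Big(1+\frac{\epsilon_d}8-u_{dg}\Big)r'+\frac{16}{d\,u_{dg}}\quad\text{for all }r'\le\min\{r,K\},\tag{2}$$
$$\sum_{K<\ell\le r}Y_d(x_\ell,b)\le\Big(1+\frac{\epsilon_d}4\Big)V.\tag{3}$$
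We call (2) the *screen* and (3) the *audit*. A passing sequence still passes if we raise $b$, lower some entries, or shorten it to a prefix.

**Scheduling.** An instance is *active* once it has been run. Its *recorded value* is its runtime if it finished. Otherwise the instance is *pending*, and its recorded value is its latest timeout. A tester's *index* $I$ is the least $b\ge\kappa_0$ at which its recorded values pass.

> **Algorithm 1: Procrastination with Audits**
>
> Create the testers. Repeatedly select a tester minimizing $\rho I$, and perform the first step that applies to it.
> 1. If it has a pending instance with recorded value $x<2I/d_0$, rerun that instance with timeout $2x$.
> 2. If it has an inactive instance, run the first one with timeout $\kappa_0$.
> 3. Halt and return its configuration.

For the analysis, define a tester's *final index* $F$ as the least $b\ge\kappa_0$ at which all $K+V$ of its true runtimes pass. Set $F=\infty$ if there is no such $b$. At all times $I\le F$.

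### 3.2 Justification of the screen and the audit

Let $f_d(i,b)=\mathrm E_jY_d(R(i,j),b)=R_{2b/d}(i)/b$. We call a configuration $i$

- *promising at $b$* if $f_d(i,b)\le1+\epsilon_d/8$ for all $d\in D$;
- *acceptable at $b$* if $f_d(i,b)\le1+\epsilon_d/2$ for all $d\in D$.

Neither notion depends on the bracket.

The test examines every cap in $D$, so one might expect to pay for a union bound over $D$. We avoid this because a distribution cannot have large variance at many caps at once.

**Lemma 3.1.** *For all $i$ and $b$, $\ \sum_{d\in D}d\cdot\mathrm E_j\big[Y_d(R(i,j),b)^2\big]\le8f_{d_0}(i,b)$.*

Fix a configuration $i$, a bracket $g$ and a level $b$. Extend the screening instances to an infinite i.i.d. sequence. Let $\sigma\le\infty$ be the first length $r'$ at which their true runtimes violate an inequality in (2). The probability of passing the screen is $q_g(i,b)=\Pr[K<\sigma]$.

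**Lemma 3.2.** *(a) $\mathrm E\min\{K,\sigma\}=Vq_g(i,b)$.*

*(b) If $R(i)\le(1-\eta_g/8)b$, then $q_g(i,b)\ge3/4$.*

*(c) If $f_d(i,b)>1+\epsilon_d/8$, then $q_g(i,b)\le m_{dg}/V$.*

**Lemma 3.3.** *At level $b$, the true runtimes of a promising configuration pass the audit with probability at least $3/4$. Those of an unacceptable configuration pass with probability at most $\zeta/2$.*

By Lemma 3.2(c) and the choice of $V$, at any fixed level the expected number of testers that pass the screen with an unpromising configuration is at most one. So the audit does not pay for the number of testers either.

The levels that matter are
$$b_0=\min_{g\in G}\frac{\mathrm{OPT}^g}{1-\eta_g/8},\qquad b^*=\Big(1+\frac{\epsilon_{\min}}8\Big)b_0\le2\,\mathrm{OPT}_W .$$
Let $\mathcal E$ be the event that some tester has $F\le b_0$ and that every tester with $F\le b^*$ holds a configuration acceptable at $b^*$.

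**Lemma 3.4.** *If $\mathrm{OPT}_W<\infty$, then $\Pr[\mathcal E]\ge1-\zeta$, and every configuration acceptable at $b^*$ meets $W$.*

### 3.3 Running time analysis

**Theorem 3.5.** *On every problem with $\mathrm{OPT}_W<\infty$, there is an event $\mathcal E$ of probability at least $1-\zeta$ on which PA halts and returns a configuration meeting $W$. Moreover,*
$$\mathrm E[\mathrm{time}\cdot\mathbf 1_{\mathcal E}]=O\big(\mathrm{OPT}_W\cdot C(W)\ln(1/\zeta)\big).$$
*In particular, by Markov's inequality, the median time obeys the same bound.*

The proof uses two lemmas. The first describes the scheduler's behaviour in terms of a tester's true runtimes $X_1,\dots,X_{K+V}$. For $b\ge\kappa_0$, let $\tau(b)$ be the length of the shortest prefix that fails at level $b$, or $K+V$ if none fails. Define the tester's *work* as
$$H(b)=\sum_{\ell\le\tau(b)}Y_{d_0}(X_\ell,b),$$
and set $H(b)=0$ for $b<\kappa_0$.

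**Lemma 3.6.** *A tester that is selected only while its index is at most $b$ uses time at most $4bH(b)$. If PA halts, it returns the configuration of a tester minimizing $\rho F$.*

Write $\mathrm E_g$ and $\Pr_g$ for expectation and probability over a random tester of bracket $g$.

**Lemma 3.7.** *For every $b>0$,*
$$\sum_gn_g\,\mathrm E_gH(b)\le5V+8V\sum_gn_g\Pr\nolimits_g[F\le b].$$

Intuitively, an unpromising configuration violates the constraint for some $d$, and the same $d$ exposes it in every bracket. This is why the cost involves a maximum over $d$ outside the sum over brackets. A promising configuration may survive the screen for a long time. By Lemma 3.2(a), however, its expected screening work is $O(V)$ times its probability of passing the whole test.

To prove the theorem we apply Lemma 3.7, for each tester, at the level set by its competitors. Passing at that level means winning, and there is only one winner. The details are in Appendix A.

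## 4 A Matching Lower Bound

The bound of Theorem 3.5 cannot be improved for any family, even when all mean runtimes are within a factor of three of each other.

**Theorem 4.1.** *Let $W$ be a family and $\zeta\le1/8$. Suppose a procedure returns a configuration meeting $W$, with probability at least $1-\zeta$, on every problem in which all $R(i)\le3\kappa_0$. Then on one such problem, with probability at least $1/2$, its time is $\Omega(\kappa_0\,C(W)\ln(1/\zeta))$.*

The hard pool contains steady configurations and decoys. The decoys fail the target that attains the supremum in Definition 2.2. Each rectangle gives an alternative pool in which a few decoys are slightly faster, enough to disqualify the steady configurations. Before returning a steady configuration, the procedure must rule out every alternative.

Treating the alternatives separately gives only the area of the largest rectangle. To get the area of the union, we show that a run is substantially informative about an alternative only while a certain likelihood ratio lies in a fixed window. The following lemma says that few alternatives are in their windows at once.

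**Lemma 4.2.** *Let $a,a'\ge0$ and $0\le\beta\le1/3$. At most seven of the numbers $x=3\cdot2^{-r}$, $r=3,4,\dots$, satisfy*
$$\tfrac12\le a\ln(1-x)+a'\ln(1+\beta x)\le2 .$$

The two theorems also describe anytime procedures. Take families $W_1\subseteq W_2\subseteq\cdots$ and failure probabilities $\zeta_s\le1/8$ with $C(W_s)\ln(1/\zeta_s)=O(2^s)$. Run PA on them in turn, always recommending the latest answer. All phases succeed with probability at least $1-\sum_s\zeta_s$, and the expected time spent on that event through phase $s$ is $O(2^s\,\mathrm{OPT}_{W_1})$.

Conversely, suppose an anytime procedure always meets $W_s$ with probability $1-\zeta_s$ when interrupted at time $2^s\,\mathrm{OPT}_{W_1}$ or later. Interrupting it at time $3\kappa_02^s$ and applying Theorem 4.1 gives $C(W_s)\ln(1/\zeta_s)=O(2^s)$.

## 5 Returning Several Configurations

By Example 2.3, a single answer for $W_T$ costs $\Theta(T^2)$, whereas SPC covers $W_T$ with $O(\log T)$ answers in time $\widetilde O(T)$. We now fill in the range between these. A list *covers* a family if every target is met by some member of the list.

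**Theorem 5.1.** *Let $L\ge1$, $T\ge(8L)^5$ and $\zeta\le1/8$.*

*(a) A list of at most $L$ configurations covering $W_T$ can be found, in the sense of Theorem 3.5, in time $O(\mathrm{OPT}^{1/8}\cdot L\,T^{1+1/L}\ln(L/\zeta))$.*

*(b) Suppose a procedure finds such a list, with probability at least $7/8$, on every problem in which all $R(i)\le6\kappa_0$. Then on one such problem, with probability at least $1/2$, its time is $\Omega(\kappa_0\,T^{1+1/L}/L^3)$.*

Thus $\Theta(\log T/\log\log T)$ answers are necessary and sufficient for time $T\operatorname{polylog}T$. The lower bound chains together $L$ copies of the pool from the introduction. It uses $L+1$ targets, arranged so that any configuration meeting two of them is hard to find.

## 6 Conclusion

We have determined, up to a universal constant, the worst-case cost of meeting any family of configuration targets with a single answer. The trade-off between breadth of search and inspection of the tail cannot be left open cheaply. A user must fix it in advance, accept several answers, or pay quadratically.

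Our bounds are worst-case and do not replace the instance-dependent guarantees of SPC or ImpatientCapsAndRuns. The time bound for PA holds in expectation on its success event, and we have neither optimized its constants nor tested it experimentally. It remains open to find an instance-dependent version of $C(W)$, and to determine the cost of covering an arbitrary family with $L$ answers.

## A Omitted Proofs for the Upper Bound

We use two classical results.

*Kingman's inequality* (Kingman, 1962). Let $S_r$ be a random walk from $0$ whose i.i.d. increments have mean $-u<0$ and finite variance $v$. Then $\mathrm E\sup_{r\ge0}S_r\le v/(2u)$.

*The Mecke equation* (Last and Penrose, 2017, Theorem 4.1). Let $\Pi$ be a Poisson process with finite intensity measure $\nu$, and let $h\ge0$ be measurable. Then $\mathrm E\sum_{a\in\Pi}h(a,\Pi\setminus\{a\})=\mathrm E\int h(a,\Pi)\,\nu(da)$.

### A.1 Proof of Lemma 3.1

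Fix $j$ and let $y=Y_{d_0}(R(i,j),b)$, so that $Y_d=\min\{y,2/d\}$ for every $d\in D$. The elements of $D$ are distinct powers of two, so
$$\sum_{d}dY_d^2=\sum_{d\le2/y}dy^2+\sum_{d>2/y}\frac4d\le4y+4y .$$
Take expectations. ∎

### A.2 Proof of Lemma 3.2

(a) Since $K$ and $\sigma$ are independent,
$$\mathrm E\min\{K,\sigma\}=\sum_{r\ge0}\Pr[K>r]\Pr[\sigma>r]=V\sum_{r\ge0}\Pr[K=r]\Pr[\sigma>r]=V\Pr[K<\sigma].$$

For the other parts, let $S^d$ be the random walk with increments $Y_d-(1+\epsilon_d/8-u_{dg})$. Then $\sigma$ is the first time that some $S^d$ exceeds $16/(du_{dg})$.

(b) Here $f_d\le1-\eta_g/8=1+\epsilon_d/8-2u_{dg}$, so $S^d$ has drift at most $-u_{dg}$. By Kingman's and Markov's inequalities, it ever exceeds its threshold with probability at most $d\operatorname{Var}(Y_d)/32$. By Lemma 3.1 these probabilities sum to at most $8f_{d_0}/32\le1/4$. Hence $\Pr[\sigma=\infty]\ge3/4$.

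(c) For the given $d$, the walk $S^d$ has drift greater than $u_{dg}$ and increments at most $2/d$. For every $r$, Wald's identity gives
$$u_{dg}\,\mathrm E\min\{\sigma,r\}\le\mathrm E\,S^d_{\min\{\sigma,r\}}\le\frac{16}{du_{dg}}+\frac2d\le\frac{17}{du_{dg}} .$$
Thus $\mathrm E\sigma\le m_{dg}$, and the claim follows from (a). ∎

### A.3 Proof of Lemma 3.3

For each $d$ there is a target $(\epsilon_d,d,g)\in W$. For this $g$ we have $\eta_g\le\epsilon_d$, so $u_{dg}\le\epsilon_d/8$. Also $n_g\ge16\lambda$. Since $V\ge n_gm_{dg}$,
$$Vd\epsilon_d^2\ge2^{14}\lambda\ge2^{14}\qquad\text{for all }d\in D.$$

Suppose $i$ is promising. By Chebyshev's inequality and Lemma 3.1, it fails the audit with probability at most
$$\sum_d\frac{64\operatorname{Var}(Y_d)}{V\epsilon_d^2}\le2^{-8}\sum_dd\,\mathrm E Y_d^2\le2^{-5}f_{d_0}\le\frac14 .$$

Suppose instead that $f=f_d(i,b)>1+\epsilon_d/2$ for some $d$. Let $x=f-1-\epsilon_d/4$. The ratio $x^2/f$ increases with $f$ on this range, so it is at least $\epsilon_d^2/32$. The multiplicative Chernoff bound for variables in $[0,2/d]$ bounds the probability of passing by
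$$\exp\Big(-\frac{Vdx^2}{4f}\Big)\le\exp\Big(-\frac{Vd\epsilon_d^2}{128}\Big)\le e^{-\lambda}=\frac\zeta2 .\qquad∎$$

### A.4 Proof of Lemma 3.4

Let $g$ attain the minimum defining $b_0$, and note that $b_0\ge\kappa_0$. With probability at least $g$, a tester in bracket $g$ has $R(i)\le\mathrm{OPT}^g=(1-\eta_g/8)b_0$. Such a configuration is promising at $b_0$. Given $i$, the screen and the audit are independent, so Lemmas 3.2(b) and 3.3 give $F\le b_0$ with probability at least $9/16$. The number of these testers is Poisson with mean at least $n_gg/2=\lambda$. It is zero with probability at most $\zeta/2$.

For each $i$ unacceptable at $b^*$, choose $d(i)$ with $f_{d(i)}(i,b^*)>1+\epsilon_{d(i)}/2$. By Lemmas 3.2(c) and 3.3, the expected number of testers that have such a configuration and $F\le b^*$ is at most
$$\frac\zeta2\,\mathrm E_i\Big[\mathbf 1\{i\text{ unacceptable}\}\sum_g\frac{n_gm_{d(i)g}}V\Big]\le\frac\zeta2 .$$
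Hence $\Pr[\mathcal E]\ge1-\zeta$.

Now let $i$ be acceptable at $b^*$, and let $(\epsilon,d,g)\in W$. Each of $\epsilon_d$, $\eta_g$ and $\epsilon_{\min}$ is at most $\epsilon$. With $\theta=2b^*/d$,
$$R_\theta(i)\le\Big(1+\frac\epsilon2\Big)b^*\le\frac{(1+\epsilon/2)(1+\epsilon/8)}{1-\epsilon/8}\,\mathrm{OPT}^g\le(1+\epsilon)\mathrm{OPT}^g .$$
Moreover, $\Pr_j[R(i,j)>\theta]\le R_\theta(i)/\theta\le(1+\epsilon/2)d/2\le d$. ∎

### A.5 Proof of Lemma 3.6

Suppose a tester with index $I$ reaches step 2 or step 3. Each of its active instances has either finished or has recorded value at least $2I/d_0$. So the recorded and true runtimes give the same values of $Y_d(\cdot,I)$ for every $d$. Hence the true runtimes of the active instances pass at level $I$.

At step 3 this gives $F=I$. Every other tester satisfies $\rho'F'\ge\rho'I'\ge\rho I$, which proves the second claim.

At step 2 with $I\le b$, it shows that the active prefix passes at level $b$. Therefore at most $\tau(b)$ instances ever become active.

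An instance that is run only once costs $\kappa_0\le\min\{X_\ell,2b/d_0\}$. For any other active instance, the last timeout is $2x$ for some $x<\min\{X_\ell,2b/d_0\}$, and all its timeouts sum to less than $4x$. In both cases the cost is at most $4bY_{d_0}(X_\ell,b)$. Summing over $\ell\le\tau(b)$ proves the first claim for $b\ge\kappa_0$. If $b<\kappa_0$, the tester is never selected. ∎

### A.6 Proof of Lemma 3.7

We may assume $b\ge\kappa_0$. The prefix of length $\tau(b)-1$ passes at level $b$. Its screening part has length at most $\min\{K,\sigma\}$, and its audit part is empty unless $K<\sigma$. Apply (2) and (3) to this prefix with $d=d_0$, and add at most $2/d_0$ for the last entry. This gives
$$H(b)\le2\min\{K,\sigma\}+\frac{16}{d_0u_{d_0g}}+2V\,\mathbf 1\{K<\sigma\}+\frac2{d_0}.$$
By Lemma 3.2(a),
$$\mathrm E_g[H(b)\mid i]\le m_{d_0g}+4Vq_g(i,b).$$

If $i$ is not promising at $b$, choose $d(i)$ with $f_{d(i)}(i,b)>1+\epsilon_{d(i)}/8$. Lemma 3.2(c) gives $Vq_g(i,b)\le m_{d(i)g}$. If $i$ is promising, set $d(i)=d_0$. Lemma 3.3 then gives $q_g(i,b)\le2\Pr_g[F\le b\mid i]$. In either case,
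$$\mathrm E_g[H(b)\mid i]\le m_{d_0g}+4m_{d(i)g}+8V\Pr\nolimits_g[F\le b\mid i].$$
Multiply by $n_g$ and sum over $g$. Since $d(i)$ does not depend on $g$, the first two terms contribute at most $5V$. Averaging over $i$ finishes the proof. ∎

### A.7 Proof of Theorem 3.5

Identify each tester with its bracket and all of its random draws. The testers then form a Poisson process $\Pi$ with intensity $\nu=\sum_gn_g\Pr_g$. Let
$$Z=\min\Big\{b^*,\ \min_{a\in\Pi}\rho_aF_a\Big\},$$
and let $Z_a$ be the same quantity computed from $\Pi\setminus\{a\}$.

On $\mathcal E$ we have $\min_a\rho_aF_a\le b^*$. So whenever tester $a$ is selected,
$$\rho_aI_a\le\min_{a'}\rho_{a'}F_{a'}\le Z_a .$$
By Lemma 3.6,
$$\mathrm{time}\cdot\mathbf 1_{\mathcal E}\le4b^*\sum_{a\in\Pi}H_a(Z_a/\rho_a).\tag{4}$$
The right side is finite and every run costs at least $\kappa_0$, so PA halts on $\mathcal E$. By Lemma 3.6 the returned tester has $F\le\rho F\le b^*$. By Lemma 3.4 its configuration meets $W$.

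The multiplier has the same law in every bracket and is independent of the other draws. For fixed $z>0$, we may therefore apply Lemma 3.7 at $b=z/\rho$ and average over $\rho$:
$$\int H_a(z/\rho_a)\,\nu(da)\le5V+8V\,\nu\{a:\rho_aF_a\le z\}.$$
Using the Mecke equation twice,
$$\begin{aligned}\mathrm E\sum_{a\in\Pi}H_a(Z_a/\rho_a)&=\mathrm E\int H_a(Z/\rho_a)\,\nu(da)\\&\le5V+8V\,\mathrm E\,\nu\{a:\rho_aF_a\le Z\}\\&=5V+8V\,\mathrm E\sum_{a\in\Pi}\mathbf 1\{\rho_aF_a\le Z_a\}.\end{aligned}$$
The finite values among the $\rho_aF_a$ are almost surely distinct, so the last sum is at most one. By (4), $\mathrm E[\mathrm{time}\cdot\mathbf 1_{\mathcal E}]\le52\,b^*V$. The theorem follows from (1) and $b^*\le2\,\mathrm{OPT}_W$. ∎

## B Omitted Proofs for the Lower Bounds and Lists

In the lower bounds we set $\kappa_0=1$. Each configuration has a type, which fixes its runtime distribution. Given the types, we treat runtimes as independent across pairs consisting of a drawn configuration and an instance.

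To realize this, take a large finite pool and let an instance specify an independent runtime for each configuration. Within a fixed amount of time, only boundedly many draws can be run with timeout at least $1$. The probability that two of them coincide tends to zero as the pool grows, and we work in this limit.

Runs with timeout below $1$ reveal nothing. Every other run costs at least $1$. We help the procedure by revealing the full runtime on the first such run of each pair, and call this an *observation*. In time $t$ there are at most $t$ observations.

Let $\omega(y)=y-\ln(1+y)=\int_0^y\frac{s}{1+s}\,ds$ for $y>-1$. Then
$$\frac{y^2}{2\max\{1,1+y\}}\le\omega(y)\le\frac{y^2}{2\min\{1,1+y\}}.\tag{5}$$

### B.1 Proof of Lemma 4.2

The expression in the lemma equals $\alpha x-Q(x)$, where $\alpha=a'\beta-a$ and $Q(x)=a\,\omega(-x)+a'\omega(\beta x)\ge0$. Let $\bar x$ be the largest solution, if there is one. Then $Q(\bar x)<\alpha\bar x$.

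By (5), $y^2/3\le\omega(y)\le y^2$ when $|y|\le3/8$. So for $x\le\bar x/8$,
$$Q(x)\le3(x/\bar x)^2Q(\bar x)\le\alpha x/2 .$$
Any solution with $x\le\bar x/8$ therefore has $\alpha x\in[\frac12,4]$, which allows at most four values. At most three more lie in $(\bar x/8,\bar x]$. ∎

### B.2 Proof of Theorem 4.1

**The pools.** Let $w=(\epsilon,\delta,\gamma)$ attain the supremum in Definition 2.2. Index the maximal rectangles of its union by $k$, with widths $1/g_k$ and heights $1/(\delta e_k^2)$. The $g_k$ are distinct powers of two, as are the $e_k$, and $e_k\ge\epsilon$. For each $k$ there is a target $w_k\in W$ whose third coordinate is $g_k$ and whose first is at most $e_k$. Finally,
$$C(W)\le\sum_k\frac1{g_k\delta e_k^2}.\tag{6}$$

A *steady* configuration always takes time $3(1-\epsilon)$. A configuration of *type $x$* takes time $1+1/\delta$ with probability $2\delta(1-x)$, and time $1$ otherwise. Its mean is $3-2x$.

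Pool $P_0$ is half steady and half type $0$. Pool $P_k$ is obtained by changing mass $g_k$ from type $0$ to type $x_k=3e_k\le3/8$.

In $P_0$, type $0$ fails $w$. Indeed, any admissible cap is at least $1+1/\delta$, so the capped mean is $3>(1+\epsilon)\cdot3(1-\epsilon)$. In $P_k$, a steady configuration fails $w_k$, because
$$3(1-\epsilon)\ge3(1-e_k)>(1+e_k)(3-6e_k)\ge(1+e_k)\mathrm{OPT}^{g_k}.$$

We tell the procedure which draws are steady. These labels have the same law in every pool. Among the other draws, type $x_k$ has probability $\pi_k=2g_k\le1/4$ in $P_k$, and $\sum_k\pi_k\le1/2$.

**The information required.** Suppose that on $P_0$ the procedure halts within time $t$ with probability at least $1/2$. Stop it if it attempts more than $t$ observations. The event that it halts by then with a steady answer has probability at least $3/8$ under $P_0$ and at most $\zeta$ under $P_k$. Let $\mathrm{KL}_k$ be the relative entropy of the transcript's law under $P_0$ with respect to its law under $P_k$. By data processing,
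$$\mathrm{KL}_k\ge\tfrac38\ln(1/\zeta)-\ln2\ge\tfrac1{24}\ln(1/\zeta).\tag{7}$$

**The information available.** Let $\beta=2\delta/(1-2\delta)\le8\delta/3\le1/3$. Consider a non-steady draw $i$ with $a$ long and $a'$ short observations. Its likelihood ratio for type $x_k$ against type $0$ is
$$\Lambda_{ik}=(1-x_k)^a(1+\beta x_k)^{a'} .$$
The likelihood ratio of the transcript is $\prod_i(1+\pi_k(\Lambda_{ik}-1))$. Under $P_0$, the sum $\sum_i(\Lambda_{ik}-1)$ is a martingale with mean zero and at most $t$ steps. Hence
$$\mathrm{KL}_k=\mathrm E_0\sum_i\omega\big(\pi_k(\Lambda_{ik}-1)\big).$$

Let $\psi(\Lambda)=\int_2^3\max\{\Lambda-s,0\}\,ds$. This function is zero on $[0,2]$, equals $\Lambda-5/2$ on $[3,\infty)$, and has a 1-Lipschitz derivative. For $0\le\pi\le1/4$ and $\Lambda>0$,
$$\omega(\pi(\Lambda-1))\le8\pi^2\,\omega(\Lambda-1)+2\pi\,\psi(\Lambda).\tag{8}$$
For $\Lambda\le4$, this holds because (5) bounds the left side by $\pi^2(\Lambda-1)^2\le8\pi^2\omega(\Lambda-1)$. For $\Lambda\ge4$, the left side is at most $\pi(\Lambda-1)\le2\pi\psi(\Lambda)$.

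Under $P_0$, an observation of $i$ multiplies $\Lambda=\Lambda_{ik}$ by an independent factor $\xi\in[5/8,9/8]$ with mean $1$ and variance $v_k=\beta x_k^2$. Both functions on the right of (8) start at zero, and we bound their expected increments.

- The expected increment of $\omega(\Lambda-1)$ is $\mathrm E[-\ln\xi]=\mathrm E\,\omega(\xi-1)\le v_k$.
- If $\ln\Lambda\notin[\frac12,2]$, then $\psi$ is affine on $[5\Lambda/8,9\Lambda/8]$, so its expected increment is zero.
- If $\ln\Lambda\in[\frac12,2]$, the expected increment of $\psi$ is at most $\Lambda^2v_k/2\le28v_k$.

Let $t_k$ be the expected number, under $P_0$, of observations made on a draw $i$ while $\ln\Lambda_{ik}\in[\frac12,2]$. By (8),
$$\mathrm{KL}_k\le\pi_kv_k\,(8\pi_kt+56t_k).$$
Lemma 4.2 gives $\sum_kt_k\le7t$. Also $\pi_kv_k\le48g_k\delta e_k^2$. Combining these facts with (6) and (7),
$$\frac{C(W)\ln(1/\zeta)}{24\cdot48}\le\sum_k\frac{\mathrm{KL}_k}{\pi_kv_k}\le4t+392t .$$
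Thus $t=\Omega(C(W)\ln(1/\zeta))$. ∎

### B.3 Proof of Theorem 5.1

(a) For $k=1,\dots,L$, consider the targets of $W_T$ with $T^{(k-1)/L}\le1/\gamma\le T^{k/L}$. These groups cover $W_T$. Within a group, each rectangle has width at most $T^{k/L}$ and height at most $1/(\delta\epsilon^2)\le T\gamma\le T^{1-(k-1)/L}$. So each group costs at most $T^{1+1/L}$. Apply Theorem 3.5 to every nonempty group with failure probability $\zeta/L$.

(b) Let $c=1/(8L)$ and $h=(c^5T)^{1/L}\ge1$. For $k=0,\dots,L$, define
$$\delta_k=c\,h^{k-L},\qquad\gamma_k=c^2h^{-k},\qquad\mu_k=(1+2c)^{L-k}\in[1,e^{1/4}].$$
Each target $w_k=(c,\delta_k,\gamma_k)$ has cost exactly $T$.

**The pool.** There are $L+1$ classes of equal mass. Configurations in class $0$ always take time $\mu_0$. Class $k\ge1$ contains *reliable* configurations, of total mass $\gamma_k$, which always take time $\mu_k$. The rest of the class is *erratic*: it takes time $2/\delta_{k-1}$ with probability $2\delta_{k-1}$, and time $\mu_k$ otherwise. All means are below $6$, and $\mathrm{OPT}^{\gamma_k}\le\mu_k$ for every $k$.

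A configuration of class $k$ fails $w_{k'}$ when $k'>k$, since any admissible cap leaves a mean of at least $\mu_k>(1+c)\mu_{k'}$. An erratic configuration of class $k$ also fails $w_{k'}$ when $k'<k$. In that case $2\delta_{k-1}>\delta_{k'}$, so its long runs cannot be capped, and its mean is at least $4>(1+c)\mu_0$.

So only reliable configurations can meet two of the $L+1$ targets. Any covering list of length at most $L$ must contain one.

**Finding a reliable configuration.** Reveal the class of every draw, and stop the procedure if it attempts more than $t$ observations. A draw of class $k\ge1$ is reliable with prior probability
$$\pi_k=(L+1)\gamma_k\le\frac{h^{-k}}{32L}.$$
Let $r_k=\lfloor1/(4\delta_{k-1})\rfloor\ge1/(8\delta_{k-1})$. Types are independent across draws. Hence, given any history in which this draw has at most $r_k$ observations, it is reliable with probability at most
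$$\pi_k(1-2\delta_{k-1})^{-r_k}\le2\pi_k .$$

The list can contain a reliable configuration in two ways. First, it may contain one of some class $k$ that has fewer than $r_k$ observations. This has probability at most $2L\max_k\pi_k\le1/16$.

Second, some reliable configuration of class $k$ may receive $r_k$ observations. Condition on the history at the moment each draw receives its $r_k$-th observation. The expected number of reliable draws that get this far is then at most
$$\mathrm E\sum_{k=1}^L2\pi_k\cdot\#\{\text{class-}k\text{ draws that receive }r_k\text{ observations}\}\le t\max_k\frac{2\pi_k}{r_k}\le\frac{t}{16L^2h^{L+1}} .$$

If the procedure halts within time $t$ with probability at least $1/2$, then it succeeds within that time with probability at least $3/8$. This forces $t\ge5L^2h^{L+1}$. Since $(8L)^{1/L}\le8$,
$$h^{L+1}=\frac{T^{1+1/L}}{(8L)^{5+5/L}}\ge\frac{T^{1+1/L}}{8^{10}L^5},$$
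and so $t=\Omega(T^{1+1/L}/L^3)$. ∎
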